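# Faithful Shapley Interaction Fields from One Normal Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction indices describe how parts of a model's input act together. For inputs on a continuous domain, they should have a limit as the discretization is refined. Anonymous (2026) recently proved this for the Faithful Shapley Interaction Index (FSII), with an explicit error bound and a formula for the limiting densities. That proof imports the closed-form solution of the FSII regression and Lyapunov's convexity theorem. We prove the full theorem without either result. Each FSII coefficient follows from a single normal equation, and the passage to the limit needs only the mean value theorem and a variance bound.

## 1 Introduction

The FSII (Tsai et al., 2023) consists of the coefficients of a low-degree polynomial fitted to a cooperative game by weighted least squares. Anonymous (2026) applies it to games whose players are the cells of a partition. The main result of that paper, its Theorem 7, shows that the coefficients converge to *interaction fields* as the cells shrink.

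The original proof has two steps. It writes the FSII as a signed mixture of discrete derivatives, and then takes the limit of this mixture. The first step starts from the closed form of the FSII in the Möbius basis (Tsai et al., 2023, Thm. 19), so a complete account must also include the solution of the regression problem. It then matches that formula with the moments of the mixing weight by partial fractions.

We observe that the regression does not have to be solved. Its weights are a mixture of Bernoulli($t$) distributions, and its residual stays orthogonal to low-degree test polynomials when these may also depend on $t$. One such test polynomial gives the mixture formula.

Our contributions are:

(i) We derive the mixture formula at every order directly from the definition of the FSII, using two short lemmas (Section A.1).

(ii) We deduce all three parts of the limit theorem, with the original hypotheses and constants (Section A.2).

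(iii) The same computations recover the Möbius closed form. They also improve the rate for Lipschitz derivatives from $\delta^{1/3}$ to $\delta^{1/2}$, where $\delta$ is the mesh (Remarks 7 and 8).

## 2 Related Work

**The FSII and its mixture form.** Charnes et al. (1988) characterized the Shapley value by least squares, and Tsai et al. (2023) extended the characterization to interactions. Mixtures of discrete derivatives appear in Fujimoto et al. (2006). For the FSII, the mixture formula is due to Tsai et al. at the top order and to Anonymous (2026) at lower orders. Enouen & Liu (2025) rewrite the coefficients of the closed form, and Thies et al. (2026) evaluate it on trees. Both take that formula as their starting point.

**Least squares on the cube.** The closest argument to ours concerns regression under a single product measure. There, Marichal & Mathonet (2011), building on Ding et al. (2010), test against centered products and show that the fit preserves expected discrete derivatives. Our Eq. (9) is their Eq. (14) combined with their Proposition 9. For the Shapley weights, Fumagalli et al. (2026, Thm. 4.3) show that polynomial fits preserve the Shapley value, a first-order analogue of our Eq. (10).

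**Beta integrals.** Expressing Shapley weights by beta integrals goes back to Owen (1972). The substitution in Lemma 6 is the Beta operator of Mühlbach and Lupaş (see Gonska et al., 2012). Lemma 5 uses the classical integration by parts for Rodrigues formulas (Szegő, 1975). Our contribution is to combine these tools on the FSII residual.

**Non-atomic games.** At maximum order one, the limit is the diagonal formula of Aumann & Shapley (1974). For higher orders, the only earlier proof we know is that of Anonymous (2026). We keep its two-step plan, its second-moment estimate, and its way of obtaining the regional and pointwise limits from a local bound.

## 3 Background

### 3.1 Interactions in finite games

We identify a coalition in $[n]=\{1,\dots,n\}$ with its indicator $\xi\in\{0,1\}^n$, so a *game* is a function $v:\{0,1\}^n\to\mathbb R$. Write $|\xi|=\sum_c\xi_c$ and $\xi^U=\prod_{c\in U}\xi_c$, and let $\mathbf 0,\mathbf 1$ be the constant vectors. Since $\xi_c^2=\xi_c$, the monomials $\xi^U$ with $|U|\le\ell$ form a basis of the polynomial functions of degree at most $\ell$ on the cube. For positive integers $a,b$, let

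$$\mathrm{Beta}(a,b)=\int_0^1t^{a-1}(1-t)^{b-1}\,dt=\frac{(a-1)!\,(b-1)!}{(a+b-1)!}.$$

**Definition 1 (FSII; Tsai et al., 2023).** Let $n\ge2$ and $1\le\ell\le n$. Among the polynomials of degree at most $\ell$ that agree with $v$ at $\mathbf 0$ and $\mathbf 1$, let $g$ minimize

$$\sum_{0<|\xi|<n}\kappa(|\xi|)\big(v(\xi)-g(\xi)\big)^2,\qquad \kappa(s)=\frac{n-1}{\binom ns s(n-s)}=\frac{n-1}{n}\,\mathrm{Beta}(s,n-s).\tag{1}$$

The FSII is the family of coefficients in $g(\xi)=\sum_{|U|\le\ell}\mathcal E_U(v,\ell)\,\xi^U$.

The admissible polynomials form a nonempty affine space, and Eq. (1) is a squared Euclidean distance in the values that the constraints leave free. Hence $g$ exists and is unique.

Let $\Delta_cv(\xi)$ be the value of $v$ with $\xi_c$ set to $1$ minus its value with $\xi_c$ set to $0$. The *discrete derivative* in $T\subseteq[n]$ is $\Delta_T=\prod_{c\in T}\Delta_c$. We write $\mathbb E_t$ for expectation over independent Bernoulli($t$) coordinates $\xi_1,\dots,\xi_n$.

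### 3.2 Smooth games on a continuum

Let $(\Omega,\mathcal C)$ be a measurable space isomorphic to $[0,1]$ with its Borel sets. A *smooth game of class $C^\ell$* has the form $v=f\circ\mu$. Here $\mu=(\mu_1,\dots,\mu_m)$ is a vector of non-atomic probability measures, and $f\in C^\ell([0,1]^m)$ satisfies $f(0)=0$. We call $(f,\mu)$ a *representation* of $v$.

For a partition $\pi=\{B_1,\dots,B_n\}$ of $\Omega$ into nonempty measurable cells, set

$$p_c=\mu(B_c),\qquad v_\pi(\xi)=f\Big(\sum_c\xi_cp_c\Big),\qquad \operatorname{mesh}_\mu(\pi)=\max_c|p_c|_\infty .$$

The vectors $p_c$ are nonnegative and sum to $\mathbf 1$. Therefore $n\ge1/\operatorname{mesh}_\mu(\pi)$, and the FSII of $v_\pi$ is defined once the mesh is small enough.

We view $D^kf(x)$ as a $k$-linear form on $\mathbb R^m$ and write $\|D^kf(x)\|_\infty$ for the maximum absolute value of its entries. Put

$$L_k=\sup_x\|D^kf(x)\|_\infty,\qquad \omega_k(r)=\sup_{|x-y|_\infty\le r}\|D^kf(x)-D^kf(y)\|_\infty .$$

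## 4 From the Normal Equation to the Fields

This section states the two theorems of Anonymous (2026) and outlines our arguments. Appendix A contains the complete proofs.

### 4.1 The FSII as a signed mixture

**Definition 2 (Weights; Anonymous, 2026).** For $1\le k\le\ell$, let

$$w_k^{(\ell)}(t)=\sum_{s=k}^{k+\ell-1}(-1)^{s-k}\frac{k\,(\ell+k-1)!\,(s+\ell-k)!}{k!\,(\ell-k)!\,s!\,(s-k)!\,(k+\ell-1-s)!}\;t^{s-1},\tag{2}$$

and $\|w_k^{(\ell)}\|_{\mathrm{TV}}=\int_0^1|w_k^{(\ell)}(t)|\,dt$.

**Theorem 3 (Mixture formula; Anonymous, 2026, Thm. 5).** *For a game $v$ with $n\ge2$ players and a set $T$ of $k$ players, where $1\le k\le\ell\le n$,*

$$\mathcal E_T(v,\ell)=\int_0^1\mathbb E_t[\Delta_Tv]\;w_k^{(\ell)}(t)\,dt.\tag{3}$$

*Proof sketch (full proof in Section A.1).* Split $v$ into the fit $g$ and the residual $v-g$. Integration against $w_k^{(\ell)}$ evaluates polynomials of degree at most $\ell-k$ at zero, so the fit contributes $\mathcal E_T$. The weight factors as $(t(1-t))^{k-1}q(t)$ with $\deg q=\ell-k$. The normal equation for the test polynomial $q(t)\prod_{c\in T}(\xi_c-t)$ says that the residual contributes zero. □

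### 4.2 Passing to the continuum

For a representation $(f,\mu)$ and $1\le k\le\ell$, define a $k$-linear form and an error function by

$$M_k[z_1,\dots,z_k]=\int_0^1D^kf(t\mathbf 1)[z_1,\dots,z_k]\;w_k^{(\ell)}(t)\,dt,\qquad \rho_k(\delta)=\omega_k\big(2k\delta+\delta^{1/3}\big)+\frac{mL_k}{2}\,\delta^{1/3}.$$

By uniform continuity of $D^kf$, we have $\rho_k(\delta)\to0$ as $\delta\to0$. If $D^kf$ is Lipschitz, then $\rho_k(\delta)=O(\delta^{1/3})$. The three parts of the main theorem evaluate $M_k$ on cells, regions and points.

**Theorem 4 (FSII fields; Anonymous, 2026, Thm. 7).** *Let $v=f\circ\mu$ be a smooth game of class $C^\ell$, and let $1\le k\le\ell$.*

*(i) If $\pi$ has mesh $\delta$ and at least $\max\{2,\ell\}$ cells, then any distinct $a_1,\dots,a_k$ satisfy*

$$\Big|\mathcal E_{\{a_1,\dots,a_k\}}(v_\pi,\ell)-M_k[p_{a_1},\dots,p_{a_k}]\Big|\le\|w_k^{(\ell)}\|_{\mathrm{TV}}\Big(\prod_{l=1}^k|p_{a_l}|_1\Big)\rho_k(\delta).\tag{4}$$

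*(ii) Take pairwise disjoint $S_1,\dots,S_k\in\mathcal C$ and a refining sequence of partitions $\pi_r$ with mesh tending to zero, such that each $S_l$ is a union of cells of each $\pi_r$. Then*

$$\sum_{B_{a_1}\subseteq S_1}\cdots\sum_{B_{a_k}\subseteq S_k}\mathcal E_{\{a_1,\dots,a_k\}}(v_{\pi_r},\ell)\longrightarrow\mathcal I_k^{(\ell)}(S_1,\dots,S_k):=M_k[\mu(S_1),\dots,\mu(S_k)].\tag{5}$$

*This value is the same for all such sequences and all $C^\ell$ representations of $v$.*

*(iii) Suppose that $\mathcal C$ is the Borel $\sigma$-algebra of a metric on $\Omega$, and that $\mu=\tilde\eta\lambda$ for a finite Borel measure $\lambda$ and a bounded continuous $\tilde\eta:\Omega\to\mathbb R^m$. Then*

$$\iota_k^{(\ell)}(x_1,\dots,x_k):=M_k[\tilde\eta(x_1),\dots,\tilde\eta(x_k)]$$

*is continuous, and $\mathcal I_k^{(\ell)}(S_1,\dots,S_k)=\int_{S_1\times\dots\times S_k}\iota_k^{(\ell)}\,d\lambda^{\otimes k}$. Moreover, fix distinct $x_1,\dots,x_k$. Along any partitions with mesh tending to zero whose cells $B_{a_l}\ni x_l$ have positive $\lambda$-measure and diameter tending to zero,*

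$$\frac{\mathcal E_{\{a_1,\dots,a_k\}}(v_\pi,\ell)}{\prod_l\lambda(B_{a_l})}\longrightarrow\iota_k^{(\ell)}(x_1,\dots,x_k).\tag{6}$$

*Proof sketch (full proof in Section A.2).* By the mean value theorem, the discrete derivative in Eq. (3) is a value of $D^kf[p_{a_1},\dots,p_{a_k}]$ within distance $k\delta$ of $\sum_c\xi_cp_c$. This random point has mean $t\mathbf 1$ and total variance at most $m\delta/4$, which gives (i). The limits in (ii) and (iii) follow from multilinearity of $M_k$. Dyadic partitions are fine for all representations at once, which gives independence of the representation. □

## 5 Conclusion and Discussion

We proved the FSII limit theorem from the least-squares definition, using only calculus and elementary probability and measure theory. Table 1 compares the two proofs. The main saving is the first row, which removes the need to solve the regression.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2026).

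| Step | Original proof | This proof |
|---|---|---|
| Regression | Imported closed form, Möbius coefficients (Lemmas 9, 10) | One normal equation |
| Weights | Partial fractions (Lemma 11) | Integration by parts |
| Discrete derivatives | Iterated integral formula (Lemma 15) | Mean value theorem |
| Fine partitions | Lyapunov's theorem, halving (Theorem 12, Lemma 13) | Dyadic intervals |
| Densities | Perturbation bounds, dominated convergence (Lemma 14, Proposition 20) | Continuity of one multilinear form |

**Limitations.** The argument uses the beta form of the weights in Eq. (1), so it does not cover arbitrary regression weights. Like the original theorem, it concerns refinements of one fixed smooth game.

## A Proofs

Throughout, $w=w_k^{(\ell)}$ and $d=\ell-k$. Empty products equal $1$.

### A.1 Proof of Theorem 3 (mixture formula)

**Lemma 5 (The weight).** *We have $w(t)=(t(1-t))^{k-1}q(t)$ for a polynomial $q$ of degree $d$. Moreover, $\int_0^1w\,dt=1$, and $\int_0^1t^jw\,dt=0$ for $1\le j\le d$.*

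*Proof.* Let $F(t)=t^\ell(1-t)^{\ell-1}$. Expanding by the binomial theorem, differentiating, and comparing with Eq. (2) gives

$$F^{(d)}(t)=\sum_{s=k}^{k+\ell-1}(-1)^{s-k}\binom{\ell-1}{s-k}\frac{(s+d)!}{s!}\,t^s=d!\,\mathrm{Beta}(k,\ell)\;t\,w(t).$$

The polynomial $F^{(d)}$ has degree $2k-1+d$ and is divisible by $t^k(1-t)^{k-1}$. This proves the factorization.

For an integer $j\ge0$, integrate $t^{j-1}F^{(d)}$ by parts $d$ times. The boundary terms are, up to sign, $(t^{j-1})^{(i)}F^{(d-1-i)}$ with $0\le i<d$. They vanish at both ends, also for $j=0$, because $F^{(d-1-i)}$ is divisible by $t^{k+1+i}(1-t)^{k+i}$. The remaining integrand is

$$(-1)^d(t^{j-1})^{(d)}F=(1-j)(2-j)\cdots(d-j)\;t^{k+j-1}(1-t)^{\ell-1}.$$

Hence

$$\int_0^1t^jw(t)\,dt=\frac{(1-j)(2-j)\cdots(d-j)}{d!}\cdot\frac{\mathrm{Beta}(k+j,\ell)}{\mathrm{Beta}(k,\ell)}.\tag{7}$$

This equals $1$ for $j=0$ and $0$ for $1\le j\le d$. □

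**Lemma 6 (Normal equation with $t$ as a variable).** *Let $e=v-g$ be the residual in Definition 1. If $H(\xi,t)$ is a polynomial of total degree at most $\ell$ with $H(\mathbf 0,0)=H(\mathbf 1,1)=0$, then*

$$\int_0^1\mathbb E_t\big[e(\xi)H(\xi,t)\big]\,\frac{dt}{t(1-t)}=0.\tag{8}$$

*Proof.* Write $s=|\xi|$. Expand $H$ in powers of $t$, and define $h(\xi)$ by the substitution

$$t^j\ \longmapsto\ \frac{s(s+1)\cdots(s+j-1)}{n(n+1)\cdots(n+j-1)}.$$

This fraction has degree $j$ in $\xi$, so $h$ has degree at most $\ell$. For $j\ge1$, it equals $0$ at $s=0$ and $1$ at $s=n$. Thus $h(\mathbf 0)=H(\mathbf 0,0)=0$ and $h(\mathbf 1)=H(\mathbf 1,1)=0$. It follows that $g+\varepsilon h$ is admissible in Definition 1 for every real $\varepsilon$.

For $0<s<n$, the fraction equals $\mathrm{Beta}(s+j,n-s)/\mathrm{Beta}(s,n-s)$. Since $e(\mathbf 0)=e(\mathbf 1)=0$, the left side of Eq. (8) is

$$\sum_{0<|\xi|<n}e(\xi)\int_0^1H(\xi,t)\,t^{s-1}(1-t)^{n-s-1}\,dt=\sum_{0<|\xi|<n}\mathrm{Beta}(s,n-s)\,e(\xi)\,h(\xi).$$

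Up to a nonzero factor, this is the derivative of Eq. (1) along $g+\varepsilon h$ at $\varepsilon=0$. It vanishes because $g$ is the minimizer. □

*Proof of Theorem 3.* For a function $u$ of one Bernoulli($t$) variable $\xi_c$, we have $\mathbb E_t[(\xi_c-t)u]=t(1-t)\big(u(1)-u(0)\big)$. Applying this to each coordinate in $T$ gives

$$\mathbb E_t\Big[e(\xi)\prod_{c\in T}(\xi_c-t)\Big]=(t(1-t))^k\,\mathbb E_t[\Delta_Te].\tag{9}$$

Take $H(\xi,t)=q(t)\prod_{c\in T}(\xi_c-t)$, with $q$ from Lemma 5. It has total degree $d+k=\ell$, and it vanishes at $(\mathbf 0,0)$ and $(\mathbf 1,1)$ because $T$ is nonempty. By Eq. (9) and the factorization of $w$, Lemma 6 reads

$$\int_0^1\mathbb E_t[\Delta_Te]\,w(t)\,dt=0.\tag{10}$$

We may therefore replace $v$ by $g$ in the integral of Eq. (3). Now $\Delta_T\xi^U$ equals $\xi^{U\setminus T}$ if $U\supseteq T$ and $0$ otherwise. By the moments in Lemma 5,

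$$\int_0^1\mathbb E_t[\Delta_Tg]\,w(t)\,dt=\sum_{U\supseteq T,\ |U|\le\ell}\mathcal E_U(v,\ell)\int_0^1t^{|U|-k}w(t)\,dt=\mathcal E_T(v,\ell).\qquad\square$$

**Remark 7 (The closed form).** Inserting the Möbius expansion $v=\sum_Ua_U\xi^U$ into Eq. (3) gives $\mathcal E_T(v,\ell)=\sum_{U\supseteq T}a_U\int_0^1t^{|U|-k}w\,dt$. With the moments in Eq. (7), this is the formula of Tsai et al. (2023, Thm. 19).

### A.2 Proof of Theorem 4 (FSII fields)

*Proof of (i).* Put $T=\{a_1,\dots,a_k\}$, $P=\prod_l|p_{a_l}|_1$ and $G(x)=D^kf(x)[p_{a_1},\dots,p_{a_k}]$. Expanding $G$ in coordinates shows that $|G(x)-G(y)|\le P\,\omega_k(|x-y|_\infty)$.

Fix $\xi$. For $\theta\in[0,1]^k$, the point

$$y(\theta)=\sum_{c\notin T}\xi_cp_c+\sum_{l=1}^k\theta_lp_{a_l}$$

lies in $[0,1]^m$ and satisfies $|y(\theta)-X|_\infty\le k\delta$, where $X=\sum_c\xi_cp_c$. The number $\Delta_Tv_\pi(\xi)$ is the iterated difference of $f(y(\theta))$ between $\theta_l=1$ and $\theta_l=0$, for $l=1,\dots,k$. The mean value theorem, applied to one variable after another, turns each difference into a partial derivative. Thus $\Delta_Tv_\pi(\xi)=G(y(\theta))$ for some $\theta\in[0,1]^k$. With $Z=|X-t\mathbf 1|_\infty$, we obtain

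$$\big|\Delta_Tv_\pi(\xi)-G(t\mathbf 1)\big|\le P\,\omega_k(k\delta+Z).\tag{11}$$

Since $\mathbb E_tX=t\mathbf 1$, $\mu_i(B_c)\le\delta$ and $\sum_c\mu_i(B_c)=1$,

$$\mathbb E_tZ^2\le\sum_{i=1}^m\operatorname{Var}X_i=t(1-t)\sum_{i,c}\mu_i(B_c)^2\le\frac{m\delta}{4}.\tag{12}$$

By Markov's inequality for $Z^2$, the event $Z>\delta^{1/3}$ has probability at most $m\delta^{1/3}/4$. As $\omega_k$ is nondecreasing and at most $2L_k$,

$$\mathbb E_t\,\omega_k(k\delta+Z)\le\omega_k\big(k\delta+\delta^{1/3}\big)+\frac{mL_k}{2}\,\delta^{1/3}\le\rho_k(\delta).$$

Hence $|\mathbb E_t[\Delta_Tv_\pi]-G(t\mathbf 1)|\le P\rho_k(\delta)$ for every $t$. Integrating against $|w|$ and using Theorem 3 gives Eq. (4). □

*Proof of (ii).* Cells in different sets $S_l$ are distinct, so for large $r$ Eq. (4) applies to every term of the sum in Eq. (5). We have

$$\sum_{B_a\subseteq S_l}p_a=\mu(S_l),\qquad\sum_{B_a\subseteq S_l}|p_a|_1\le m.$$

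By multilinearity, the main terms add up to $M_k[\mu(S_1),\dots,\mu(S_k)]$. The errors add up to at most $\|w\|_{\mathrm{TV}}\,m^k\rho_k(\operatorname{mesh}_\mu(\pi_r))$, which tends to zero. This proves Eq. (5), whose right side does not involve the sequence.

To compare representations, identify $(\Omega,\mathcal C)$ with $[0,1]$. Split $[0,1]$ into $2^r$ dyadic intervals, and let $\pi_r$ consist of their nonempty intersections with $S_1,\dots,S_k$ and $\Omega\setminus\bigcup_lS_l$. These partitions refine one another, and each $S_l$ is a union of cells. A non-atomic probability measure gives no mass to points, so its distribution function is continuous, hence uniformly continuous, on $[0,1]$. The mesh of $\pi_r$ therefore tends to zero for every representation. Along this one sequence, the left side of Eq. (5) is determined by $v$, so all representations give the same limit. □

*Proof of (iii).* The function $\iota_k^{(\ell)}$ is a finite linear combination of the bounded continuous products $\prod_l\tilde\eta_{i_l}(x_l)$, with the entries of $M_k$ as coefficients. It is therefore continuous. Each product integrates over $S_1\times\dots\times S_k$ to $\prod_l\mu_{i_l}(S_l)$, so $\iota_k^{(\ell)}$ integrates to $M_k[\mu(S_1),\dots,\mu(S_k)]$.

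For Eq. (6), the cells $B_{a_l}$ are eventually distinct, because their diameters tend to zero and the points $x_l$ are distinct. The vector $z_l=p_{a_l}/\lambda(B_{a_l})$ is the $\lambda$-average of $\tilde\eta$ over $B_{a_l}$, so $z_l\to\tilde\eta(x_l)$ by continuity. Dividing Eq. (4) by $\prod_l\lambda(B_{a_l})$ gives

$$\bigg|\frac{\mathcal E_{\{a_1,\dots,a_k\}}(v_\pi,\ell)}{\prod_l\lambda(B_{a_l})}-M_k[z_1,\dots,z_k]\bigg|\le\|w\|_{\mathrm{TV}}\Big(\prod_l|z_l|_1\Big)\rho_k\big(\operatorname{mesh}_\mu(\pi)\big)\longrightarrow0.$$

Finally, $M_k[z_1,\dots,z_k]\to\iota_k^{(\ell)}(x_1,\dots,x_k)$ by continuity of $M_k$. □

**Remark 8 (A better rate).** Suppose that $\omega_k(r)\le\Lambda r$ for all $r\ge0$. Eq. (12) gives $\mathbb E_tZ\le\frac12\sqrt{m\delta}$. Taking expectations directly in Eq. (11) then proves Eq. (4) with $\rho_k(\delta)$ replaced by $\Lambda\big(k\delta+\frac12\sqrt{m\delta}\big)=O(\delta^{1/2})$.
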